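# Linear Time Signal Reconstruction without Phase at Nearly Minimal Redundancy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every $\varepsilon>0$ and all large $N$, we show that there is a frame of at most $(2+\varepsilon)N$ vectors in $\mathbb R^N$, or $(4+\varepsilon)N$ vectors in $\mathbb C^N$, for which every signal can be reconstructed from the magnitudes of its coefficients in linear time. From exact magnitudes, a randomized algorithm that never errs returns the signal, up to a global phase, in an expected $O(N)$ operations. From magnitudes with an arbitrary additive error $e$, a second algorithm uses $O(N\log(1/\eta))$ operations and, with probability at least $3/4$, recovers the signal $x$ to within $C\|e\|+\eta\|x\|$. All constants depend only on $\varepsilon$, and the redundancies $2$ and $4$ cannot be lowered. Operations are counted in unit-cost real arithmetic with root extraction of bounded degree, and the construction of the frame is not counted.

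**Keywords:** Frames, phase retrieval, linear time algorithms, list recovery, subspace designs, expanders

## 1. INTRODUCTION

In diffraction imaging, speech processing and the tomography of pure quantum states, one records the magnitudes of linear measurements and loses their phases. A measurement design for such a problem is judged by the number of measurements, the cost of reconstruction and the sensitivity to noise.

The first of these is well understood. In $\mathbb R^N$, the magnitudes of $2N-1$ generic frame coefficients determine every signal up to sign, and fewer never do [6]. In $\mathbb C^N$, a generic frame of $4N-4$ vectors suffices [12], and $4N-O(\log N)$ vectors are necessary [22].

Balan, Bodmann, Casazza and Edidin [4, 5] took up the cost. They gave an $O(N^6)$ algorithm for generic frames, and special frames for which $O(N)$ operations recover every signal. These frames have on the order of $N^2$ vectors. Their size drops to $O(N)$ if some signals are excluded or if the measurements are chosen adaptively [4, Remarks 4.2 and 4.3]. This leaves the question whether one fixed frame of nearly minimal size can allow linear time reconstruction of all signals, and whether it can do so stably.

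Later work achieves parts of this. Gaussian frames of a large constant redundancy allow stable recovery by semidefinite programming [10], or by gradient methods in $O(N^2\log(1/\eta))$ operations for accuracy $\eta$ [11]. Polarization [2] uses $O(N)$ exact or $O(N\log N)$ noisy measurements and ends with a dense linear system. Bodmann and Hammen [9] recover all signals from $6N-3$ magnitudes in polynomial time, with error bounds that deteriorate rapidly with $N$. The algorithm of Iwen, Viswanathan and Wang [26] takes $O(N\log^4N)$ operations for a flat signal or for a signal fixed before the frame is drawn, and its error bound also depends on $N$. The linear time guarantees of PhaseCode [29] concern a fixed signal and exact data.

The purpose of this paper is to answer the question affirmatively. We prove that there are frames with redundancy arbitrarily close to $2$ in the real case, and to $4$ in the complex case, with two properties. Every signal is recovered exactly from exact data in an expected $O(N)$ operations. Every signal is recovered from noisy data, with probability at least $3/4$, in $O(N\log(1/\eta))$ operations and with a noise amplification independent of $N$. The frames are specially constructed, the algorithms are randomized, and real arithmetic has unit cost. We know of no earlier linear time algorithm for all signals that attains either this redundancy or this stability.

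There is an obstacle between FFT time and linear time. We show that the analysis operator of any frame with dimension-free stability needs at least of the order of $N\log N$ plane rotations. Thus an algorithm that applies this operator even once, by rotations or unitary butterflies, is too slow. Our algorithms never apply it.

Instead we use half of the magnitudes to confine the signal to a subspace of bounded dimension, and then sample a bounded number of magnitudes to locate it there. This outline comes from linear-algebraic list decoding [20, 27]. Linear time list recovery at high rate is known for finite lists of symbols [24], and expanders are used to build subspace designs over finite fields in [17]. Decoding a product code from its rows and a few columns goes back to [16, 23]. Here the lists are subspaces, and in the noisy case all estimates must hold in the Euclidean norm with constants independent of $N$. Other borrowed tools are credited where they are used.

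Section 2 states the main theorem. Section 3 uses a generic frame of bounded size to turn magnitudes into linear information. Section 4 solves the resulting linear problem exactly. Sections 5 and 6 solve it stably, first in nearly linear and then in linear time. Section 7 assembles the frame and proves the theorem, and Section 8 concludes.

## 2. FRAMES AND THE MAIN RESULT

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ accordingly. We identify a frame of $M$ vectors for $\mathbb F^N$ with its $M\times N$ analysis matrix $\Phi$, and write $|\Phi x|$ for the vector of magnitudes. Signals are compared by
$$d(x,x')=\min_{|\omega|=1}\|x-\omega x'\|.$$
Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $z_S$ is the restriction of $z$ to $S$.

We count operations on a real random access machine. An operation is an arithmetic step, a comparison, a memory access, the drawing of a uniform or Gaussian variable, or the extraction of the real roots of a polynomial of bounded degree. There is no floor function. Data depending only on the frame are stored in advance. In this model a semialgebraic problem of bounded size can be decided, and a solution selected, in $O(1)$ operations [8].

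**THEOREM 2.1.** *For every $\varepsilon>0$ there are $C$ and $N_0$ with the following property. For each $N\ge N_0$ there is a frame $\Phi$ for $\mathbb F^N$, with $M\le(2\beta+\varepsilon)N$ vectors and frame bounds $1/C$ and $1$, that admits two randomized algorithms.*

*(a) (Exact data) For every $x\in\mathbb F^N$, the first algorithm, given $|\Phi x|$, returns $\hat x$ with $d(\hat x,x)=0$ with probability one. Its expected number of operations is at most $CN$.*

*(b) (Noisy data) For every $x\in\mathbb F^N$, $e\in\mathbb R^M$ and $0<\eta\le1/2$, the second algorithm, given $|\Phi x|+e$ and $\eta$, stops after at most $CN\log(1/\eta)$ operations. With probability at least $3/4$ its output satisfies*
$$d(\hat x,x)\le C\|e\|+\eta\|x\|.$$

The probabilities refer only to the choices made by the algorithms. Both $x$ and $e$ may depend on the frame.

**REMARK 2.2.** Part (a) implies injectivity, so $2\beta$ cannot be lowered [6, 22]. Writing the output takes $N$ operations. The term $\|e\|$ cannot be improved beyond a constant factor, because signals at distance $t$ have magnitudes at distance at most $t$.

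Applying (b) to two signals with the same input and letting $\eta\to0$ gives
$$\big\||\Phi x|-|\Phi x'|\big\|\ge c\,d(x,x')\quad\text{for all }x,x',\tag{1}$$
with $c=1/C$. The next statement is the obstacle mentioned in the introduction. Its proof uses Ailon's matrix entropy [1].

**PROPOSITION 2.3.** *Let $N\ge3$ and let $\Phi$ be any frame for $\mathbb F^N$ satisfying (1). If $\Phi$ is a submatrix of a product of $T$ unitary matrices, each acting on two coordinates, then $T\ge\frac12c^2N\log_2(N-1)$.*

*Proof.* Let $\|x\|=1$ and let $S$ index the $N-2$ largest entries of $\Phi x$. The other entries have squared modulus at most $1/(N-1)$. Choose a unit vector $x'\perp x$ with $(\Phi x')_S=0$. Then $d(x+x',x-x')=2$, while the magnitudes of these two signals differ by at most $2\|(\Phi x)_{S^c}\|$. Hence $\|(\Phi x)_{S^c}\|\ge c$.

Apply this to the standard basis. The entropy $-\sum|U_{ij}|^2\log_2|U_{ij}|^2$ of the product $U$ is then at least $c^2N\log_2(N-1)$. The identity has entropy zero. A factor acting on two rows preserves their joint squared mass $\rho_j$ in column $j$, and their contribution to the entropy in that column lies between $-\rho_j\log_2\rho_j$ and $-\rho_j\log_2\rho_j+\rho_j$. Since $\sum\rho_j=2$, each factor adds at most $2$. $\square$

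**Conventions.** It suffices to prove Theorem 2.1 with an absolute multiple of $\varepsilon$ in the bound for $M$. We assume that $\ell=1/\varepsilon$ is a power of two and that $\varepsilon\le2^{-10}$. The *block size* $k$ is a sufficiently large power of two, depending only on $\varepsilon$, of the form specified before Lemma 5.3. The letters $c,C$ and the $O$ notation denote positive constants that may depend on $\varepsilon$.

**DEFINITION 2.4.** *A code of length $n$ is a subspace $W\subset(\mathbb F^k)^n$ defined by real linear equations. Its loss is $\operatorname{codim}W/(kn)$. The $n$ components of a vector are its blocks. A local subspace is a direct sum $V=\bigoplus_{b=1}^nV_b$ with $V_b\subset\mathbb F^k$ and $\dim V_b\le\ell$.*

A local subspace is given to an algorithm by orthonormal bases of the $V_b$. We will use four known results.

**(E) Expanders** [25]. There is a power of two $g_0$ such that, for all $n,j\ge1$, there are $g=g_0^j$ permutations $\sigma_1,\dots,\sigma_g$ of $\{1,\dots,n\}$ whose averaged permutation matrix has norm at most $\lambda=2^{-j}$ on vectors of mean zero. One obtains them from powers of a constant degree expander.

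**(R) Restricted isometries** [13, 30]. There is $\delta_0=\delta_0(\varepsilon)>0$ such that, for every sufficiently large power of two $D$, there are real matrices $J_D,J'_D$ of norm at most $1$, with $D$ columns and at most $\varepsilon D$ rows, with these properties:

- $\|J_Du\|\ge\delta_0\|u\|$ if $u$ has at most $\delta_0D$ nonzero entries.
- $\|J'_Du\|\ge\delta_0\|u\|$ if $u$ has at most $\delta_0D/\log^5D$ nonzero entries, and $J'_D$ consists of rows of the normalized Walsh–Hadamard matrix.

**(I) Restricted invertibility** [31]. If $P$ is an orthogonal projection of rank $r$ on $\mathbb R^D$, there is a set $I$ of $\lfloor(1-\varepsilon)^2r\rfloor$ coordinates such that $\|Pu\|^2\ge\varepsilon^2(r/D)\|u\|^2$ for all $u$ supported in $I$.

**(N) Random nets** [28, Chapter 10]. Given $c>0$ and a semialgebraic family of sets, there is $t$ such that $t$ independent samples from any probability measure meet, with probability at least $0.95$, every member of the family of measure at least $c$.

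The inequalities in (R) and (I) extend to complex vectors by taking real and imaginary parts.

## 3. GENERIC FRAMES OF BOUNDED SIZE

A frame with slightly more than $\beta k$ vectors is too small to determine every vector of $\mathbb F^k$ from magnitudes. However, the ambiguity it leaves is stably confined to few dimensions.

**THEOREM 3.1.** *Let $m=\beta(1+\varepsilon)k+1$. For a generic $m\times k$ matrix $G$ there is $C_G$ such that, for every $y\in\mathbb R^m$, some subspace $V(y)\subset\mathbb F^k$ of dimension $\ell$ satisfies*
$$\operatorname{dist}(z,V(y))\le C_G\big\||Gz|-y\big\|\quad\text{for all }z\in\mathbb F^k.$$

*Proof.* Let $\Sigma$ be the semialgebraic set of matrices $G'$ for which there are linearly independent $z_0,\dots,z_\ell$ with $|G'z_0|=\dots=|G'z_\ell|$. For fixed $z_j$, each row of $G'$ lies in a set of real dimension $\beta k-\ell$. Therefore
$$\dim\Sigma\le\beta k(\ell+1)+m(\beta k-\ell)<\beta km.$$
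Take an injective $G$ outside the Zariski closure of $\Sigma$, and let $\rho>0$ be its distance from $\Sigma$ in operator norm.

We may assume $y\ge0$, since replacing negative entries by zero decreases the right side. For $\sigma>0$ put $r(z)=\||Gz|-y\|+\sigma\|z\|$. Starting from $V_0=\{0\}$, define for $j=0,\dots,\ell$
$$\mu_j=\sup_{z\ne0}\frac{\operatorname{dist}(z,V_j)}{r(z)},$$
choose $z_j$ for which the ratio is at least $\mu_j/2$, and set $V_{j+1}=V_j+\mathbb Fz_j$. Then $1/\sigma\ge\mu_0\ge\dots\ge\mu_\ell>0$. Let $e_0,\dots,e_\ell$ be the Gram–Schmidt basis of the $z_j$, and put $\zeta_j=z_j/r(z_j)$. By construction,
$$|\langle\zeta_j,e_j\rangle|\ge\mu_j/2,\qquad|\langle\zeta_j,e_i\rangle|\le\mu_i\quad(i<j).$$

Adjusting the modulus of each entry gives vectors $h_j$ with $\|h_j\|\le1$ and $|G\zeta_j+h_j|=y/r(z_j)$. Define $\Delta$ by $\Delta\zeta_j=h_j$ and $\Delta=0$ on $V_{\ell+1}^\perp$. Then $|(G+\Delta)z_j|=y$ for all $j$, so $\|\Delta\|\ge\rho$.

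The numbers $a_j=\mu_j\|\Delta e_j\|$ satisfy $a_j/2\le1+\sum_{i<j}a_i$, whence $a_j\le2\cdot3^j$. Thus $\|\Delta\|\le3^{\ell+1}/\mu_\ell$, and so $\mu_\ell\le3^{\ell+1}/\rho$. This bound is independent of $y$ and $\sigma$. Let $V(y)$ be a limit point of $V_\ell$ as $\sigma\to0$. $\square$

Fix such a $G$. The condition on $V(y)$ is semialgebraic, so an orthonormal basis of a suitable $V(y)$ is found in $O(1)$ operations. Let $\mathbf G$ apply $G$ to each of $n$ blocks. From $y\in\mathbb R^{mn}$ we obtain in $O(n)$ operations a local subspace $\mathbf V(y)$ with
$$\operatorname{dist}(z,\mathbf V(y))\le C\big\||\mathbf Gz|-y\big\|\quad\text{for all }z\in(\mathbb F^k)^n.\tag{2}$$
Our next task is to find the vectors of a code that lie in, or near, a given local subspace.

## 4. EXACT ALGORITHMS USING MULTIPLICITY CODES

Given distinct real points $t_1,\dots,t_n$, let $\mathcal M(n,w,\theta)\subset(\mathbb F^w)^n$ consist of the vectors
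$$\big(f(t_a),f'(t_a),\dots,f^{(w-1)}(t_a)\big)_{a=1}^n,\qquad\deg f<(1-\theta)nw.$$
Its codimension is at most $\theta nw$, and a nonzero member has more than $\theta n$ nonzero entries in $\mathbb F^w$. The first half of the following proof is the Wronskian argument of Guruswami and Kopparty [18].

**LEMMA 4.1.** *Let $U$ be a space of arrays with $n$ rows and entries in $\mathbb F^w$, all of whose columns lie in $\mathcal M(n,w,\theta)$. Suppose the restriction of $U$ to each row has dimension at most $r$, where $r\ge1$ and $w\ge6r/\theta^2$. Then $\dim U\le2r/\theta$.*

*Proof.* First let $Y\subset\mathcal M(n,w,\theta)$ be a subspace whose $a$-th entry ranges over a space of dimension $r_a\le r$. We claim that
$$\dim Y\le\frac2{\theta n}\sum_ar_a.\tag{3}$$
Take a subspace of $Y$ of dimension $s=\min(\dim Y,\lfloor2r/\theta\rfloor+1)\le\theta w/2$, with corresponding dimensions $r'_a\le r_a$. The Wronskian of a basis of its polynomials is nonzero and has degree at most $s(1-\theta)nw$. After a change of basis, $s-r'_a$ of these polynomials vanish to order $w$ at $t_a$. The Wronskian therefore vanishes there to order at least $(s-r'_a)(w-s+1)$. Hence
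$$(1-\theta/2)\sum_a(s-r'_a)\le(1-\theta)sn,$$
which gives $s\le\frac2{\theta n}\sum r'_a\le2r/\theta$. So $s=\dim Y$, and (3) follows.

Now let $U_a$ be the restriction of $U$ to row $a$. Let $U^j$ and $U_a^j$ be the subspaces of $U$ and $U_a$ that vanish in the first $j$ columns. Applying (3) to column $j$ of $U^{j-1}$ gives
$$\dim(U^{j-1}/U^j)\le\frac2{\theta n}\sum_a\dim(U_a^{j-1}/U_a^j).$$
Summing over $j$ proves the lemma. $\square$

**THEOREM 4.2.** *For every sufficiently large power of four $n$ there is a code $W$ of length $n$ and loss at most $3\varepsilon$ with the following property. Given any local subspace $V$, a randomized algorithm finds, in an expected $O(n)$ operations, a basis of a subspace $U\supset V\cap W$ with $\dim U\le8\ell/\varepsilon^2$.*

*Proof.* **The code.** Put
$$\theta_j=\varepsilon2^{-j},\qquad\ell_0=\ell,\qquad\ell_j=2\ell_{j-1}/\theta_j,\qquad w_j=8\ell_{j-1}/\theta_j^2,\qquad\nu_j=2^{j^2}/\varepsilon.$$
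Let $h$ be maximal with $\nu_1\cdots\nu_h\le n$. Set $n_j=\nu_j$ for $j<h$, and define $n_h$ by $n_1\cdots n_h=n$. The numbers $\ell_j,w_j,n_j$ are powers of two of size $2^{O(j^2)}$, with constants independent of $k$, whereas $n_1\cdots n_j\ge2^{j^3/3}$. In particular $2^{O(h^2)}=n^{o(1)}$.

Arrange the blocks as the leaves of a tree in which each node of level $j$ has $n_j$ children. If $k$ is large enough, $w_j$ divides $kn_1\cdots n_{j-1}$ for every $j$. We may then view the coordinates below a node of level $j$ as an array with one row per child and entries in $\mathbb F^{w_j}$. We require all its columns to lie in $\mathcal M(n_j,w_j,\theta_j)$. The total loss from these conditions is at most $\sum\theta_j\le\varepsilon$.

Also arrange the blocks in a square of side $D=\sqrt n$. We require each of its $2D$ lines, that is, its rows and columns, to lie in $\mathcal M(D,k,\varepsilon)$. This adds at most $2\varepsilon$ to the loss and completes the definition of $W$.

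**First stage.** Working upward, we attach to each node $v$ of level $j$ a space $U_v$ of dimension at most $\ell_j$ that contains the restriction of $V\cap W$. We store a set $I_v$ of coordinates such that restriction $U_v\to\mathbb F^{I_v}$ is bijective. We also store the matrix expressing the values on the children's sets in terms of those on $I_v$. At a leaf $b$ we take $U_b=V_b$, and the matrix expresses all $k$ coordinates.

At a node $v$ of level $j\ge1$, mark each column containing a coordinate from the set of some child. At most $n_j\ell_{j-1}$ columns are marked. Let $U_v$ consist of the arrays whose rows lie in the children's spaces and whose marked columns lie in $\mathcal M(n_j,w_j,\theta_j)$. Restriction to the marked columns is injective on $U_v$, so Lemma 4.1 gives $\dim U_v\le\ell_j$.

Each coordinate in a marked column is found, as a linear function of the values on a child's set, by multiplying stored matrices along a path of the tree. Gaussian elimination then gives $I_v$ and the new matrix. This costs $2^{O(j^2)}$ operations per node, and in total
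$$\sum_jn2^{-j^3/3}\,2^{O(j^2)}=O(n).$$

A nonzero element of $U_v$ has a nonzero marked column, and hence at least $\theta_jn_j$ nonzero rows. Thus the space $U\subset V$ at the root has dimension $n^{o(1)}$, and each of its nonzero elements has at least $\xi n$ nonzero blocks, where $\xi=\theta_1\cdots\theta_h=n^{-o(1)}$. Note that $\xi\le\varepsilon/2$.

**Second stage.** While $\dim U>8\ell/\varepsilon^2$, choose a line of the square uniformly at random, and replace $U$ by the subspace satisfying the condition on that line. Using paths in the tree and fast Hermite interpolation [15, Chapter 10], one such step costs $n^{1/2+o(1)}$ operations.

Call a line violated if choosing it would reduce $U$. Suppose that fewer than $\xi D$ lines are violated. They contain fewer than $\xi n$ blocks, so deleting them is injective on $U$. By Lemma 4.1 for a single column, the restriction of $U$ to any remaining row has dimension at most $2\ell/\varepsilon$. There remain $D'\ge(1-\varepsilon/2)D$ rows, and on these rows the remaining columns lie in $\mathcal M(D',k,\varepsilon/2)$. For $k\ge48\ell/\varepsilon^3$, Lemma 4.1 now gives $\dim U\le8\ell/\varepsilon^2$.

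Consequently each step of the loop reduces the dimension with probability at least $\xi/2$, and the expected number of steps is $n^{o(1)}$. Finally, we expand the boundedly many basis vectors down the tree in $O(n)$ operations. $\square$

## 5. STABLE ALGORITHMS USING EXPANDERS

The preceding algorithm rests on exact linear dependencies. For noisy data we need a metric counterpart.

**DEFINITION 5.1.** *A subspace $U\subset(\mathbb F^k)^n$ is $\delta$-spread if $\|u_{R^c}\|\ge\delta\|u\|$ for every $u\in U$ and every set $R$ of at most $\delta n$ blocks.*

*A stable decoder for a code $W$, with constant $\Gamma\ge1$, is a randomized algorithm that takes a local subspace $V$ and $0<\eta\le1/2$. It always returns an orthonormal basis of a $(1/\Gamma)$-spread subspace $U$ with $\dim U\le\Gamma$, and*
$$\mathbb E\operatorname{dist}(z,U)^2\le\Gamma\big(\operatorname{dist}(z,V)^2+\eta^2\|z\|^2\big)\quad\text{for every }z\in W.$$

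We first construct parity checks that exclude concentrated vectors. The use of a graph for this purpose follows Guruswami, Lee and Razborov [19].

**LEMMA 5.2.** *There are $\delta=\delta(\varepsilon)>0$ and an absolute constant $a$ such that, for every sufficiently large power of two $D$, some real matrix $H_0$ with $D$ columns, at most $3\varepsilon D$ rows and norm at most $\sqrt3$ satisfies*
$$\delta^2\|z\|^2\le\|z_{S^c}\|^2+\|H_0z\|^2\quad\text{whenever }|S|\le\delta D.\tag{4}$$
*Both $H_0$ and $H_0^*$ can be applied in $O(D\log^aD)$ operations.*

*Proof.* If $\|J\|\le1$ and $\|Ju\|\ge\delta_0\|u\|$ for all $u$ supported in $T$, the triangle inequality gives
$$\|u\|^2\le C\big(\|u_{T^c}\|^2+\|Ju\|^2\big)\quad\text{for all }u.\tag{5}$$

In (E), take the least $j$ with $2\lambda^2\le\delta_0^2/\log^5D$. Then $g$ grows like a power of $\log D$. The permutations define a $g$-regular bipartite multigraph with $D/g$ vertices on each side, and we identify its edges with the coordinates. Let $H_0$ apply $J_g$ to the edges at every vertex, and $J'_D$ to the whole vector. The bounds on size, norm and cost follow.

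Let $|S|\le\delta_0^2D/2$. The set $\mathcal A$ of left vertices with more than $\delta_0g$ edges in $S$ has density at most $\delta_0/2$. Let $\mathcal B$ be the set of right vertices with more than $\delta_0g$ edges to $\mathcal A$. By (E), $|\mathcal B|(\delta_0/2)^2\le\lambda^2|\mathcal A|$. So at most $2\lambda^2D/\delta_0\le\delta_0D/\log^5D$ edges meet $\mathcal B$.

Applying (5) at the left vertices outside $\mathcal A$ bounds the squared mass of $z$ on edges not meeting $\mathcal A$ by a constant times the right side of (4). Applying it at the right vertices outside $\mathcal B$ does the same for edges not meeting $\mathcal B$. A last application, with $J'_D$, bounds $\|z\|^2$. $\square$

Let $n$ be any power of two, and take $H_0$ with $D=kn$. We add a second family of checks. In (E), fix a small constant $\lambda$, to be determined by $\varepsilon$, and put
$$w=g^\ell,\qquad k=\ell w.$$
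Decreasing $\lambda$ makes $k$ as large as is needed elsewhere. Index the coordinates by $(b,i,\omega)$, where $b\le n$ is the block, $i\le\ell$ and $\omega\in\{1,\dots,g\}^\ell$. They are partitioned into the $nw$ groups
$$\{(\sigma_{\omega_i}(v),i,\omega):1\le i\le\ell\},\qquad v\le n,\quad\omega\in\{1,\dots,g\}^\ell.$$
Let $H_1$ compute $\ell^{-1/2}$ times the sum over each group, and let $H$ consist of $H_0$ and $H_1$. Then $\|H\|\le2$, and $H$ has at most $4\varepsilon kn$ rows.

The next proof compares correlations along an expander with global correlations, in the manner of [7].

**LEMMA 5.3.** *If $\lambda$ is small enough, there are constants $L$ and $c$ such that the compression of $H^*H$ to any local subspace $V$ has fewer than $L$ eigenvalues below $c$.*

*Proof.* It suffices to show that $\|HX\|_F^2\ge cL$ whenever $X$ has $L$ orthonormal columns in $V$. Write $X_e$ for the rows of $X$, and put $S_b=\sum_{e\in b}X_e^*X_e$. Then $\sum_bS_b=I_L$.

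For a coordinate $e$ in block $b$, let $p_e$ be the corresponding diagonal entry of the projection onto $V_b$. Then $\sum_{e\in b}p_e\le\ell$, and the Cauchy–Schwarz inequality gives $X_e^*X_e\preceq p_eS_b$.

Set $K=2\ell/\delta$. Call a block heavy if $\operatorname{tr}S_b>KL/n$. Call a coordinate heavy if its block is heavy or if $p_e>K/w$. There are at most $2kn/K$ heavy coordinates. The union $T$ of the groups containing one has size at most $\delta kn$. Call the other groups light. Put $S'_b=0$ for heavy blocks and $S'_b=S_b$ otherwise.

Fix $i\ne i'$, and let $e,e'$ denote the members of a group in these two positions. Since $\omega_i$ and $\omega_{i'}$ vary independently,
$$
\begin{aligned}
\sum_{\rm light}|X_eX_{e'}^*|^2
&\le\frac{K^2}{w}\sum_v\Big\|\frac1g\sum_{t=1}^gS'_{\sigma_t(v)}\Big\|_F^2\\
&\le\frac{K^2}{w}\Big(\frac1n\Big\|\sum_bS'_b\Big\|_F^2+\lambda^2\sum_b\|S'_b\|_F^2\Big)
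\le\frac{K^2}{wn}\big(L+\lambda^2KL^2\big).
\end{aligned}
$$
The middle step applies (E) to each matrix entry. The last uses $0\preceq\sum S'_b\preceq I_L$ and $\operatorname{tr}S'_b\le KL/n$.

There are at most $wn$ light groups. Expanding the squared norm of each group sum and applying Cauchy–Schwarz to the cross terms gives
$$\ell\|H_1X\|_F^2\ge\|X_{T^c}\|_F^2-\ell^2KL\,(1/L+\lambda^2K)^{1/2}.$$
Choose $L$ large and $\lambda$ small so that the last term is at most $\delta^2L/2$. This is not circular, because $\delta$ and $K$ do not depend on $k$. By (4), $\|X_{T^c}\|_F^2+\|H_0X\|_F^2\ge\delta^2L$. Hence $\|HX\|_F^2\ge\delta^2L/(2\ell)$. $\square$

To find the small eigenvectors we use randomized subspace iteration (compare [21]).

**LEMMA 5.4.** *Fix $K\ge c>0$, $\tau>0$ and an integer $L$. Let $0\preceq Q\preceq KI$ act on $\mathbb F^D$ and have at most $L$ eigenvalues below $c$. With $O(\log(2D/\eta))$ multiplications by $Q$ and vector operations, one can find a subspace $U$ of dimension at most $L$ such that $\langle Qu,u\rangle\le\tau^2\|u\|^2$ on $U$, and*
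$$\mathbb E\operatorname{dist}(v,U)^2\le C\big(\langle Qv,v\rangle+\eta^2\|v\|^2\big)\quad\text{for all }v.$$
*The constants depend only on $K,c,\tau,L$. If $Q$ is given as a matrix, $O(D^3\log\log(16D/\eta))$ operations also suffice.*

*Proof.* If $D\le L$, put $U_0=\mathbb F^D$. Otherwise let $U_0$ be the range of $B\Omega$, where $B=(I-Q/2K)^r$ and $\Omega$ is a standard Gaussian $D\times L$ matrix. Let $U$ be spanned by the eigenvectors of the compression of $Q$ to $U_0$ with eigenvalue at most $\tau^2$. Then
$$\operatorname{dist}(u,U)^2\le\tau^{-2}\langle Qu,u\rangle\quad(u\in U_0),\tag{6}$$
which settles the case $D\le L$.

For $D>L$, let $\Omega_1$ be the $L\times L$ component of $\Omega$ in the span of the $L$ lowest eigenvectors of $Q$. Outside an event of probability $\eta^2$ we have $\|\Omega\|\le C\sqrt D/\eta$ and $\|\Omega_1^{-1}\|\le C/\eta^2$. The second bound holds because the distance of each column from the span of the others is the modulus of a standard Gaussian.

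Let $v_0$ be the spectral component of $v$ for eigenvalues at most $c/2$. Then $\|v-v_0\|^2\le(2/c)\langle Qv,v\rangle$. Outside the exceptional event, the vector $u=B\Omega\Omega_1^{-1}B^{-1}v_0\in U_0$ satisfies
$$\|u-v_0\|\le\Big(\frac{1-c/2K}{1-c/4K}\Big)^rC\sqrt D\,\eta^{-3}\|v\|\le\eta\|v\|$$
for some power of two $r=O(\log(2D/\eta))$. Now use (6) and $\|Q^{1/2}u\|\le\|Q^{1/2}v\|+\sqrt K\|u-v\|$. The exceptional event contributes at most $\eta^2\|v\|^2$. For the last assertion, compute $B$ by repeated squaring. $\square$

**COROLLARY 5.5.** *For every power of two $n$, the code $W_n=\ker H$ has loss at most $4\varepsilon$ and a stable decoder with constant $O(1)$. The decoder can be run in $O(n\log^a(2n)\log(1/\eta))$ operations, for an absolute $a\ge1$, or in $O(n^3\log\log(16n/\eta))$ operations.*

*Proof.* Apply Lemma 5.4, with $\tau=\delta/2$, to the compression of $H^*H$ to $V$. The output is $(\delta/2)$-spread by (4). If $z\in W_n$ and $v$ is its projection onto $V$, then $\|Hv\|\le2\operatorname{dist}(z,V)$. This gives the error bound. $\square$

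## 6. STABLE ALGORITHMS USING PRODUCT CODES

We now reach linear time by decoding only a small fraction of the long codewords. Given a row code of length $q$ and a column code of length $n$, their *product* consists of the $n\times q$ arrays of blocks whose rows and columns lie in the respective codes. Its loss is at most the sum of the two losses.

**THEOREM 6.1.** *If the row and column codes have stable decoders with constant $\Gamma$, then their product has a stable decoder whose constant depends only on $\Gamma$. It calls the row decoder once per row and the column decoder $O(\log2n)$ times. Its expected number of further operations is*
$$O\big(nq+n\log^2(2n)\log(1/\eta)\big).$$
*The row calls need not be independent of one another.*

*Proof.* Put $\gamma=1/\Gamma$ and $K=3\Gamma^3$. Constants in this proof may depend on $\Gamma$. Decode the rows, obtaining spaces $U_1,\dots,U_n$, and let $\mathcal U=\bigoplus_aU_a$. All later random choices are fresh.

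**Discarding cells.** Let $R_{aj}:U_a\to\mathbb F^k$ be restriction to the cell $(a,j)$. Call this cell heavy if $\|R_{aj}\|_F^2>K/q$. Since $\sum_j\|R_{aj}\|_F^2\le\Gamma$, a row has at most $\Gamma q/K$ heavy cells. At most $2\Gamma^2q/K$ columns have more than $\gamma n/2$ heavy cells. Discard these columns and all heavy cells. Each row loses at most $\gamma q$ cells, so the spread of $U_a$ gives
$$\sum_{j:\,(a,j)\text{ kept}}R_{aj}^*R_{aj}\succeq\gamma^2I.$$

**Sampling columns.** Draw independent uniform columns $j_1,\dots,j_t$. For an array $u$, let $\Lambda_iu$ be $\sqrt{q/t}$ times column $j_i$ of $u$, with the discarded cells set to zero. For $v\in\mathcal U$ we want
$$\|\Lambda_iv\|^2\le\frac Kt\|v\|^2,\qquad\sum_i\|\Lambda_iv\|^2\ge\frac{\gamma^2}2\|v\|^2.\tag{7}$$
The first inequality always holds. The second concerns, for each row, an average of $t$ independent matrices of order at most $\Gamma$, norm at most $K$ and mean at least $\gamma^2I$. By Hoeffding's inequality for their entries and a union bound, it holds with probability at least $1/2$ for some $t=O(\log2n)$. It can be tested in $O(nt)$ operations, and we resample until it holds. The accepted sample has density at most $2$ with respect to the uniform distribution.

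**The output.** Decode the sampled columns from the original local subspaces, obtaining $Y_1,\dots,Y_t$. Let $Z_i$ be the image of $Y_i$ when the discarded cells are set to zero, and define
$$Q(u)=\sum_i\operatorname{dist}(\Lambda_iu,Z_i)^2=\sum_i\|\Lambda_iu\|^2-\sum_i\|P_{Z_i}\Lambda_iu\|^2.$$
On $\mathcal U$, the subtracted quadratic form has trace at most $t\cdot\Gamma\cdot K/t=\Gamma K$. By (7), the form $Q$ on $\mathcal U$ has norm at most $K$, and at most $4\Gamma K/\gamma^2$ eigenvalues below $\gamma^2/4$.

Apply Lemma 5.4 to it with $\tau=\gamma^2/10$, and let $U\subset\mathcal U$ be the result. In the bases of the $U_a$, a multiplication by $Q$ costs $O(nt)$. Discarding cells and expanding the output cost $O(nq)$. This proves the bounds on dimension and cost.

**The error.** Let $z$ be in the product code, let $v$ be its projection onto $\mathcal U$, and put $\Delta=\operatorname{dist}(z,V)^2+\eta^2\|z\|^2$. Summing the guarantees for the rows gives $\mathbb E\|z-v\|^2\le\Gamma\Delta$. The density bound, together with the guarantee for the columns, gives
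$$\mathbb E\,Q(z-v)\le2\,\mathbb E\|z-v\|^2,\qquad\mathbb E\,Q(z)\le2\Gamma\Delta.$$
Thus $\mathbb E\,Q(v)\le8\Gamma\Delta$, and Lemma 5.4 yields $\mathbb E\operatorname{dist}(z,U)^2\le C\Delta$.

**The spread.** Let $v\in U$, and let $R$ be a set of at most $\gamma n/2$ rows. Put $d_i=\operatorname{dist}(\Lambda_iv,Z_i)$. If column $j_i$ was not discarded, its discarded cells and its cells in $R$ number at most $\gamma n$ together. The spread of $Y_i$ then gives $\|y_{R^c}\|\ge\gamma\|y\|$ for $y\in Z_i$. Therefore
$$\|(\Lambda_iv)_{R^c}\|+2d_i\ge\gamma\|\Lambda_iv\|,$$
and this is trivial for a discarded column. Take Euclidean norms over $i$. Using (7), $v_{R^c}\in\mathcal U$ and $\sum d_i^2\le\tau^2\|v\|^2$, we obtain
$$\sqrt K\,\|v_{R^c}\|\ge\big(\gamma^2/\sqrt2-2\tau\big)\|v\|\ge\tfrac12\gamma^2\|v\|.$$
Finally, let $T$ be a set of at most $\gamma^2nq/2$ cells, and let $R$ consist of the rows with more than $\gamma q$ cells in $T$. Then $|R|\le\gamma n/2$, and the spread of the $U_a$ gives
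$$\|v_{T^c}\|\ge\gamma\|v_{R^c}\|\ge\frac{\gamma^3}{2\sqrt K}\|v\|.\qquad\square$$

**COROLLARY 6.2.** *For every sufficiently large power of two $n$ there is a code of length $n$ and loss at most $12\varepsilon$ that has a stable decoder with constant $O(1)$ and expected cost $O(n\log(1/\eta))$.*

*Proof.* Let $n_2$ be the least power of two that is at least $\log^{a+1}(2n)$, let $n_3$ be the least that is at least $\log^{a+1}(2n_2)$, and put $n_1=n/(n_2n_3)$. Form the product with row code $W_{n_3}$ and column code $W_{n_2}$. Use it as the row code of a second product, with column code $W_{n_1}$.

Theorem 6.1 gives a stable decoder with constant $O(1)$. By the choice of $n_2$ and $n_3$, all its work costs $O(n\log(1/\eta))$, except possibly the $n/n_3$ calls to the decoder of $W_{n_3}$. Note that $n_3=O((\log\log n)^{a+1})$.

If $\log(1/\eta)>\sqrt{\log n}$, use the second cost bound of Corollary 5.5 for these calls. Their cost per block is $O(n_3^2\log\log(16n_3/\eta))=O(\log(1/\eta))$.

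If $\log(1/\eta)\le\sqrt{\log n}$, we tabulate small subproblems, as in [3]. Before decoding, round the basis of each $V_b$ to $O(\log(1/\eta))$ binary digits by successive comparisons. We can do so in such a way that the resulting local subspace $V'$ satisfies
$$\operatorname{dist}(z,V')\le\operatorname{dist}(z,V)+\eta\|z\|.$$
Decoding $V'$ in place of $V$ changes only the constant.

The input of a call to the decoder of $W_{n_3}$ is now a string of $O(n_3\log(1/\eta))=o(\log n)$ bits. There are $n^{o(1)}$ such strings, and decoding one costs $n^{o(1)}$. Decode each string the first time it occurs, and store the answer in a binary tree indexed by the strings. Every later occurrence costs $O(n_3\log(1/\eta))$. Reusing answers is permitted by the last assertion of Theorem 6.1. $\square$

## 7. LINEAR TIME RECONSTRUCTION

We supplement $\mathbf G$ with vectors that resolve its ambiguities. By (2), ambiguous pairs have only about half as many degrees of freedom as arbitrary pairs, so about $\beta kn$ further vectors suffice. The reduction to orthogonal pairs in the next proof is the Hilbert space case of an observation in [14].

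**LEMMA 7.1.** *Let $n$ be large and $p=\lceil\beta(k+\ell)n/(1-3\varepsilon)\rceil$. There is a $p\times kn$ matrix $A$ with rows $a_i$ and $\|A\|\le3\sqrt p$ such that every pair $z,z'\in\mathbb F^{kn}$ satisfies at least one of the following:*

*(i) $\||\mathbf Gz|-|\mathbf Gz'|\|\ge c\,d(z,z')$.*

*(ii) $\big||a_iz|-|a_iz'|\big|\ge c\,d(z,z')$ for at least $\varepsilon p$ indices $i$.*

*Proof.* Assume $d(z,z')>0$, and adjust the phase so that $\langle z,z'\rangle\ge0$. Write $z=v+u$ and $z'=v-u$. Then $\langle u,v\rangle$ is real and $\theta=\|u\|/\|v\|\le1$. The vectors $\theta v+u$ and $\theta v-u$ are orthogonal, and their squared norms sum to $d(z,z')^2$. For scalars $s,s'$ not both zero,
$$\big||\theta s+s'|-|\theta s-s'|\big|=\frac{4|\operatorname{Re}s\overline{s'}|}{|s+s'/\theta|+|s-s'/\theta|}\le\big||s+s'|-|s-s'|\big|,$$
because $t\mapsto|s+ts'|+|s-ts'|$ is even and convex. By homogeneity, it therefore suffices to treat orthogonal pairs with $\|z\|^2+\|z'\|^2=1$.

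For $0<\tau<1$, let $\mathcal P$ be the set of such pairs with $\||\mathbf Gz|-|\mathbf Gz'|\|\le\tau$. Take a $\tau$-net of the unit ball of $\mathbb F^{kn}$ with at most $(3/\tau)^{\beta kn}$ points. If $(z,z')\in\mathcal P$ and $z$ is within $\tau$ of the net point $z_0$, then (2) puts $z'$ within $C\tau$ of $\mathbf V(|\mathbf Gz_0|)$. This space has dimension at most $\ell n$. Taking a net in its unit ball as well, we partition $\mathcal P$ into at most
$$(3/\tau)^{\beta(k+\ell)n}\le(3/\tau)^{(1-3\varepsilon)p}$$
sets of diameter at most $C_1\tau$. Here the distances of the two components are added, and $C_1$ is independent of $\tau$ and $n$. Choose one pair from each set.

Let $A$ have independent standard Gaussian entries in $\mathbb F$, and put $t=3C_1\tau/\sqrt\varepsilon$. For a chosen pair, $a_iz$ and $a_iz'$ are independent, and one has variance at least $1/2$. Its modulus has density at most $3/2$, so the two moduli differ by at most $2t$ with probability at most $6t$. For small $\tau$, the probability that some chosen pair has fewer than $2\varepsilon p$ differences exceeding $2t$ is thus at most
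$$(3/\tau)^{(1-3\varepsilon)p}\,2^p(6t)^{(1-2\varepsilon)p}\le(C\tau^\varepsilon)^p.$$
Fix $\tau$ with $C\tau^\varepsilon\le1/2$. Since $p\ge kn$, the bound $\|A\|\le3\sqrt p$ also holds with probability tending to one. Choose $A$ with both properties.

Passing from a chosen pair to another pair in its set changes the vector of differences by at most $3\sqrt p\,C_1\tau$ in norm. So at most $\varepsilon p$ differences change by more than $t$. The lemma follows with $c=\min(\tau,t)$. $\square$

Put
$$\Phi_0=\begin{pmatrix}\mathbf G\\ p^{-1/2}A\end{pmatrix}.$$
Then $\|\Phi_0\|\le C$, and the case $z'=0$ of the lemma gives $\|\Phi_0z\|\ge c\|z\|$. The matrix $A$ is dense, but we need to read only a bounded number of its rows at a time.

**LEMMA 7.2.** *Let an orthonormal basis of a nonzero subspace $U\subset\mathbb F^{kn}$ of bounded dimension be given. In $O(n)$ operations one can draw $t=O(1)$ row indices $i_1,\dots,i_t$ of $\Phi_0$ from a distribution $\pi$, and compute the restrictions of these rows to $U$, so that the seminorm*
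$$\|y\|_*^2=\frac1t\sum_{r=1}^t\frac{y_{i_r}^2}{\pi_{i_r}}$$
*satisfies $\mathbb E\|y\|_*^2\le\|y\|^2$ for each $y$. Moreover, with probability at least $0.95$,*
$$\big\||\Phi_0u|-|\Phi_0u'|\big\|_*\ge c\,d(u,u')\quad\text{for all }u,u'\in U.\tag{8}$$

*Proof.* Let $b_i$ be the restriction of row $i$ of $\Phi_0$ to $U$. Give the rows of $\mathbf G$ total probability $1/2$, in proportion to $\|b_i\|^2$, and give each other row probability $1/(2p)$. All the $b_i$ belonging to $\mathbf G$ can be computed in $O(n)$ operations, and any one other $b_i$ costs $O(n)$. The bound on the expectation is immediate.

Fix $u,u'\in U$ with $d=d(u,u')>0$, and consider the random variable $Z=(|b_iu|-|b_iu'|)^2/\pi_i$. In case (ii) of Lemma 7.1, $Z\ge2c^2d^2$ with probability at least $\varepsilon/2$. In case (i), the part of $Z$ supported on the rows of $\mathbf G$ has mean at least $c^2d^2$. It is also bounded by $2\|G\|^2(\dim U)d^2$, since $\big||b_iu|-|b_iu'|\big|\le\|b_i\|d$.

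In both cases, the random functional $b_i/\sqrt{\pi_i}$ lies in
$$\big\{b:\big||bu|-|bu'|\big|\ge c'd(u,u')\big\}$$
with probability at least $c'$, for a constant $c'>0$. In orthonormal coordinates on $U$, these sets form a semialgebraic family depending only on $\dim U$. Now (N) gives (8). $\square$

*Proof of Theorem 2.1.* **The frame.** Let $n=\lceil(1+100\varepsilon)N/k\rceil$, and let $\bar n<4n$ be the least power of four that is at least $n$. Let $W\subset(\mathbb F^k)^n$ consist of the vectors that, when padded with zero blocks to length $\bar n$, lie in the codes of both Theorem 4.2 and Corollary 6.2. Its loss is at most $60\varepsilon$. Both decoders apply to $W$: we take $V_b=\{0\}$ on the added blocks and delete these blocks from the output.

Let $P$ be the orthogonal projection onto $W$, which is a real matrix. For large $N$ we have $(1-\varepsilon)^2\dim W\ge N$. So (I) gives a set $I$ of $N$ coordinates whose inclusion $\iota:\mathbb F^N\to\mathbb F^{kn}$ satisfies $\iota^*P\iota\succeq\varepsilon^2/4$. The map
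$$E=P\iota(\iota^*P\iota)^{-1}$$
takes $\mathbb F^N$ into $W$ and satisfies
$$(Ex)_I=x,\qquad\|x\|\le\|Ex\|\le(2/\varepsilon)\|x\|.$$

Let $\Phi$ be $\Phi_0E$, scaled to norm one. The scale factor lies between two positive constants, and we suppress it below. The frame bounds follow. Since $k\ge\ell/\varepsilon$, each of $mn$ and $p$ is at most $(\beta+C_0\varepsilon)N$ for an absolute constant $C_0$. This gives the bound on $M=mn+p$.

Write $z=Ex$. It suffices to reconstruct $z$, because $d(u_I,x)\le d(u,z)$ for every $u$. Neither algorithm has to apply $E$. Both begin by computing the local subspace $V$ of (2) from the first $mn$ magnitudes. If the subspace $U$ found below is zero, they return zero.

**Exact data.** Here $z\in V\cap W$. Theorem 4.2 gives a subspace $U\ni z$ of bounded dimension. Orthonormalize its basis and draw a sample as in Lemma 7.2. Decide whether the sampled magnitude equations have just one solution in $U$ up to phase. This is a semialgebraic problem of bounded size. If they do, return the restriction of a solution to $I$. Otherwise draw a new sample.

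Since $z$ is a solution, the answer is always correct. By (8), each round succeeds with probability at least $0.95$. The expected cost is $O(N)$.

**Noisy data.** Let $y=|\Phi_0z|+e$. By (2), $\operatorname{dist}(z,V)\le C\|e\|$. Corollary 6.2 gives a subspace $U$ of bounded dimension such that the projection $u_0$ of $z$ onto $U$ satisfies
$$\mathbb E\|z-u_0\|^2\le C\big(\|e\|^2+\eta^2\|x\|^2\big).$$
Draw a sample as in Lemma 7.2, and let $\hat u$ minimize $\||\Phi_0u|-y\|_*$ over $U$. The minimum is attained, since the function is continuous and coercive modulo the common kernel of the sampled rows. Finding it is again a semialgebraic problem of bounded size. If (8) holds, then
$$d(\hat u,u_0)\le\frac2c\big\||\Phi_0u_0|-y\big\|_*.$$
Conditionally on $U$, the seminorm on the right has second moment at most $(\|e\|+\|\Phi_0\|\,\|z-u_0\|)^2$. Two applications of Markov's inequality show that, with probability at least $0.85$,
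$$d(\hat u_I,x)\le d(\hat u,z)\le C\big(\|e\|+\eta\|x\|\big).$$
The expected cost is $O(N\log(1/\eta))$. Stopping at twenty times this bound loses at most $0.05$ in probability. Replacing $\eta$ by $\eta/C$ completes the proof. $\square$

**REMARK 7.3.** In both algorithms, $U$ is computed from the first $mn$ magnitudes alone. Thus redundancy arbitrarily close to $1$ in the real case, or $2$ in the complex case, already confines every signal to a subspace of bounded dimension. That subspace is found within the same time and error bounds.

## 8. CONCLUSION

Linear time reconstruction of all signals, obtained in [4] with quadratically many frame vectors, is possible with a number of vectors within a factor $1+\varepsilon$ of the minimum. The same frames allow reconstruction from noisy magnitudes with a stability constant independent of the dimension, at a cost of $O(N)$ operations per bit of accuracy.

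The constants in the proof are very large as functions of $1/\varepsilon$, and we have not analyzed rounding errors within the algorithms. The frames are obtained by probabilistic arguments. It remains to be seen whether explicit frames or deterministic algorithms can achieve the same bounds, and whether linear time can be kept when a fixed fraction of the magnitudes is lost.
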